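\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{On the Exact Size of the Bahadur Remainder for Projected Sample Quantiles under Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Value-at-Risk of a portfolio with estimated weights is a sample quantile of a data-dependent projection. Lakshminarayan split its error into a population term $D_1$, a linear term $D_2$ and a remainder $D_3$, and bounded $D_3$ by $n^{-3/4}$ up to logarithms. That result takes the dimension and the level to be fixed and the weights to be $\sqrt n$-consistent, and it assumes an oscillation bound.

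For multivariate $t_\nu$ returns with any $\nu>0$, we determine the exact order of the largest remainder over all directions within an angle $r$ of a reference direction. The dimension $p$, the level $\alpha$ and the radius $r$ may all vary with $n$. With $N=n(1-\alpha)\to\infty$, the sample quantile is uniformly stable if and only if $pr^2/N\to0$, and our upper and lower bounds match throughout this range. The remainder has order $N^{-3/4}$ for small radii and $(p/N)^{3/4}\sqrt{\log(N/p)}$ on the whole sphere. In high dimension it passes through a cube-root regime $(pr^2/N)^{1/3}$. Whenever the logarithmic factor in the rate diverges, we also prove a Kiefer ratio law with its exact constant.
\end{abstract}

\section{Notation}\label{Notation}

\begin{itemize}
\item $R_1,\dots,R_n\in\mathbb R^p$: Returns, with location $\mu$ and scatter matrix $\Sigma$
\item $w,\ w_0,\ \hat w$: Generic, reference and estimated weights, all nonzero; $\sigma_w=(w^\top\Sigma w)^{1/2}$
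\item $f_w,\ q_\alpha(w)$: Density and $\alpha$-quantile of the loss $-w^\top R_1$
\item $F_n(w,\cdot)$: Empirical distribution function of the loss; $\hat q_\alpha(w)=\inf\{t:F_n(w,t)\ge\alpha\}$
\item $\tau=1-\alpha$, $N=n\tau$: Tail probability and expected number of exceedances
\item $D_1,D_2,D_3$: Components of $\hat q_\alpha(w)-q_\alpha(w_0)=D_1(w)+D_2(w)+D_3(w)$, where
\[
D_1(w)=q_\alpha(w)-q_\alpha(w_0),\qquad D_2(w)=\frac{\alpha-F_n(w,q_\alpha(w))}{f_w(q_\alpha(w))}
\]
\item $\lambda_w=\tau/f_w(q_\alpha(w))$: Unit in which quantile errors are measured
\item $\angle(w,w_0)$: Angle between $\Sigma^{1/2}w$ and $\Sigma^{1/2}w_0$
\item $\|D\|_r=\sup\{|D(w)|/\lambda_w:\angle(w,w_0)\le r\}$: Largest error within radius $r$
\item $\kappa,\ \delta,\ \Psi$: The rates
\[
\kappa=\min\Big\{\Big(\frac{pr}{N}\Big)^{1/2},\Big(\frac{pr^2}{N}\Big)^{1/3}\Big\},\qquad \delta=N^{-1/2}+\kappa,
\]
\[
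\Psi=\begin{cases}N^{-3/4}+\kappa,& r\le\delta,\\[3pt] \big\{p\,\delta\log(er/\delta)/N\big\}^{1/2},& r>\delta\end{cases}
\]
\item $\xi_n\gtrsim_Pa_n$: $\lim_{\eta\downarrow0}\limsup_nP(\xi_n\le\eta a_n)=0$; we write $\xi_n\asymp_Pa_n$ if also $\xi_n=O_P(a_n)$
\item $c,\ C$: Positive constants that depend only on $\nu$ and may change from line to line
\end{itemize}

\section{Introduction}\label{Intro}

Portfolio weights are usually fitted to past returns, as in \cite{markowitz}, and the Value-at-Risk (VaR) of the fitted portfolio is often read off the same sample. The reported figure $\hat q_\alpha(\hat w)$ is then a quantile of a projection chosen by the data. In such problems the tails are heavy, the number of assets can be large, and few observations lie beyond the quantile.

For a fixed direction, Bahadur \cite{bahadur} linearized the sample quantile, and Kiefer \cite{kiefer67} showed that the remainder has order $n^{-3/4}$ in probability. Kiefer \cite{kiefer70} later proved a ratio law, which expresses the supremum of the remainder over all levels through the square root of the supremum of the linear term; see also \cite{dm,einmahl}. Levels tending to one are treated by Gribkova and Helmers \cite{gh}.

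Lakshminarayan \cite{source} introduced the decomposition $D_1+D_2+D_3$ for an estimated direction, with $t_\nu$ returns, $\nu>2$, as the standing model. The main theorem there gives consistency and $D_3(\hat w)=O_P(n^{-3/4}\log n)$, up to logarithmic factors. It fixes $p$ and $\alpha$ and requires $\hat w$ to be $\sqrt n$-consistent. A local oscillation bound and a uniform Bahadur representation are among its hypotheses.

Bounds uniform in the direction were obtained in fixed dimension by Ahidar-Coutrix and Berthet \cite{ab}. The strongest results we know are due to Ahidar-Coutrix \cite{ac}. For any law with continuous projections, the remainder on the probability scale is shown there to be
\begin{equation}\label{known}
O_P\big\{(p/n)^{3/4}(\log n)^{1/2}+p\log n/n\big\},
\end{equation}
uniformly over directions and levels. The same paper extends Kiefer's ratio law to the supremum over all levels and a fixed manifold of directions, for fixed $p$ and densities with bounded connected support. For the linear term, Bartl and Mendelson \cite{bm} bound the empirical distribution functions of a set of projections through Talagrand's $\gamma_1$ functional. On a cap of radius $r$ this gives $\{(1+pr)/n\}^{1/2}$ up to logarithms, under subexponential tails.

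These results do not say how the remainder depends on the accuracy of $\hat w$. They also give no lower bound for it that grows with $p$, and no directional ratio law for heavy-tailed returns.

\section{Our Contribution}\label{Contribution}

We prove that $\|D_3\|_r\asymp_P\Psi$ for every $t_\nu$ law, over the entire range of $(n,p,\alpha,r)$ in which $N\to\infty$ and the sample quantile is uniformly stable. No moments are needed, and no oscillation bound or representation is assumed. In the setting of \cite{source} this removes all logarithms. On the whole sphere and at a fixed level, it replaces $\log n$ by $\log(n/p)$ in \eqref{known}, removes the second term, and shows that nothing more can be gained. For $r/\delta\to\infty$ we prove a ratio law that allows growing dimension, shrinking caps and extreme levels.

The upper bound rests on a count, free of logarithms, of the observations that a small rotation can carry across a hyperplane. This count closes a chaining argument whose general layout is that of \cite{bm}. For the lower bound at small radii, we construct a direction along which the sample is, with high probability, exactly an i.i.d.\ sample from a perturbed law. The construction uses standard Gaussian conditioning. That data-dependent projections can imitate other laws is known from projection pursuit \cite{bkn}.

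For the ratio law we reduce to slabs and work near a maximizer of the linear term, following \cite{dm,einmahl,ac}. The second-moment calculation for nearly disjoint slabs also appears in \cite{ac}. We combine it with concentration, a device due to Frieze \cite{frieze}. The resulting failure probability is small enough to treat all locations of the maximizer at once, in any dimension.

\section{Preliminaries and Assumptions}\label{Prelims}

The following assumptions are in force unless stated otherwise.
\begin{itemize}
\item[(A1)] $R_1,\dots,R_n$ are i.i.d.\ $t_\nu(\mu,\Sigma)$, with $\nu>0$ fixed and $\Sigma$ positive definite.
\item[(A2)] $p\ge2$, $\alpha\in[1/2,1)$, $r\in[0,\pi]$, $\mu$, $\Sigma$ and $w_0$ may depend on $n$, and $N\to\infty$.
\item[(A3)] $pr^2/N\to0$.
\end{itemize}
An assertion involving $O_P$ or $\gtrsim_P$ holds if every subsequence has a further subsequence along which it holds. We may therefore assume that any given nonnegative sequence is either bounded or tends to infinity. All suprema below are measurable in the completed probability space.

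\subsection{Standardization}

Write $X_i=-\Sigma^{-1/2}(R_i-\mu)=Z_i/V_i$, where $Z_i\sim N(0,I_p)$ and $\nu V_i^2\sim\chi^2_\nu$ are independent. To $w$ we attach the unit vector $u=\Sigma^{1/2}w/\sigma_w$, so that $-w^\top R_i=-w^\top\mu+\sigma_w\ip u{X_i}$. Let $d$ be geodesic distance on the sphere, let $U(v,h)=\{u:d(u,v)\le h\}$, and put $U=U(u_0,r)$. We write $\#B$ for the number of $X_i$ in a set $B$.

Let $g$ and $\bar G$ be the density and tail function of the univariate $t_\nu$ law. Define $t(s)$ by $\bar G(t(s))=s\tau$, and put $z=t(1)$ and $\lambda=-t'(1)=\tau/g(z)$. Then $\lambda_w=\sigma_w\lambda$. The term $D_1(w)=-(w-w_0)^\top\mu+z(\sigma_w-\sigma_{w_0})$ is explicit and needs no further study. Define
\[
A(u,s)=\{x:\ip ux>t(s)\},\qquad Y(u,s)=\frac{\#A(u,s)}N-s,\qquad \Gamma=\sup_{u\in U}|Y(u,1)|.
\]
Let $\hat z(u)$ be the sample $\alpha$-quantile of the $\ip u{X_i}$, and put
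\[
\hat s(u)=\bar G(\hat z(u))/\tau,\qquad \rho(u)=1-\hat s(u)-Y(u,1).
\]
The next lemma collects elementary facts and is proved in Appendix~\ref{App}.

\begin{lemma}[Student law and rates]\label{facts}
\begin{enumerate}
\item[(a)] Uniformly in $\alpha$ and $s\in[1/2,3/2]$, we have $1+|t(s)|\asymp-t'(s)\asymp\lambda\asymp\tau^{-1/\nu}$ and $|t''(s)|\le C\lambda$. Also $g(x)\asymp\tau/\lambda$ whenever $1+|x|\asymp\lambda$.
\item[(b)] Let $\zeta,\gamma\sim N(0,1)$ and $V$ be independent, and put $x=\zeta/V$. Then $\E(V^2\mid x)=(\nu+1)/(\nu+x^2)$, and $\gamma/V=\{(\nu+x^2)/(\nu+1)\}^{1/2}T$ with $T\sim t_{\nu+1}$ independent of $x$.
\item[(c)] If $r\ge p/N$, then $p/N\le\kappa=(pr/N)^{1/2}\le r$. If $r\le p/N$, then $r\le\kappa=(pr^2/N)^{1/3}$.
\item[(d)] We have $\delta\to0$, $\Psi\le N^{-3/4}+\kappa$, $\sqrt{\delta/N}=O(N^{-3/4}+\kappa)$ and $\delta^2=o(\Psi)$. If $r=O(\delta)$, then $\Psi\asymp N^{-3/4}+\kappa$.
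\end{enumerate}
\end{lemma}

By the definitions and Taylor's formula, whenever $|\hat s(u)-1|\le1/2$,
\begin{equation}\label{taylor}
D_2(w)/\lambda_w=Y(u,1),\qquad |D_3(w)/\lambda_w-\rho(u)|\le C(1-\hat s(u))^2 .
\end{equation}
The first identity holds without restriction. The definition of the sample quantile gives
\begin{equation}\label{switch}
\hat s(u)\ge s\iff s+Y(u,s)\le1 .
\end{equation}
We use the classical inversion argument in the following form, which allows ties.

\begin{lemma}[Inversion]\label{inv}
Let $s^*=1-Y(u,1)$, $y\in\mathbb R$ and $\varepsilon>0$. If $|Y(u,s)-Y(u,1)-y|\le\varepsilon$ at both points $s=s^*-y\pm2\varepsilon$, then $|\rho(u)-y|\le2\varepsilon$.
\end{lemma}

\begin{proof}
The quantity $s+Y(u,s)-1=s-s^*+Y(u,s)-Y(u,1)$ is negative at the left point and positive at the right point. By \eqref{switch}, $\hat s(u)=s^*-\rho(u)$ lies between them.
\end{proof}

\subsection{Empirical Process Tools}

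We use five standard results.
\begin{itemize}
\item[(T1)] \emph{Volume comparison.} For $0<h\le r'\le\pi$, a maximal $h$-separated subset of $U(v,r')$ is an $h$-net and has between $(cr'/h)^{p-1}$ and $(Cr'/h)^{p-1}$ points.
\item[(T2)] \emph{Bernstein's inequality.} A sum $S$ of independent centered variables bounded by $2$, with variance at most $\sigma^2$, satisfies $P(S\ge x)\le\exp\{-x^2/(2\sigma^2+2x)\}$.
\item[(T3)] \emph{Doob's inequality.} For $n$ i.i.d.\ real variables with continuous law $P$ and an interval $I$, the largest absolute centered count of a subinterval of $I$ has second moment at most $CnP(I)$.
\item[(T4)] \emph{Kolmogorov's exponential bounds} \cite[Lemma 8.1]{lt}. If $S$ is a centered binomial variable with variance $\sigma^2$, $x/\sigma\to\infty$ and $x/\sigma^2\to0$, then $\log P(S\ge x)\sim-x^2/(2\sigma^2)$.
\item[(T5)] \emph{Talagrand's inequality} \cite{kr}. For finitely many sets with $nP(B_j)\le\sigma^2$, the variable $Q=\max_j|\#B_j-nP(B_j)|$ satisfies $P(|Q-\E Q|\ge x)\le2\exp\{-cx^2/(\sigma^2+\E Q+x)\}$.
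\end{itemize}

\section{Main Result and Organization of the Paper}\label{MainResult}

We first give the result for three radii of statistical interest. The general statement is Theorem~\ref{main} in Section~\ref{MainTheorem}.

\begin{theorem}[Sharp stability statement]\label{early}
Assume (A1), (A2) and $p=o(N)$. The exact order in probability of $\|D_3\|_r$ is as follows.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Radius $r$ & Order of $\|D_3\|_r$ & $\|D_3\|_r=o_P(N^{-1/2})$ if and only if\\
\midrule
$N^{-1/2}$ & $\min\{p^{1/2}N^{-3/4},\,p^{1/3}N^{-2/3}\}$ & $p^2=o(N)$\\[5pt]
$(p/N)^{1/2}$ & $(p\log p)^{1/2}N^{-3/4}$ if $p\le N^{1/3}$ & $p^7\log^4N=o(N^3)$\\
 & $(p/N)^{7/8}\sqrt{\log(N/p)}$ otherwise & \\[5pt]
$\pi$ & $(p/N)^{3/4}\sqrt{\log(N/p)}$ & $p^3\log^2N=o(N)$\\
\bottomrule
\end{tabular}
\end{center}
In particular, if $p,\alpha,\mu,\Sigma,w_0$ are fixed and $\hat w$ is any $\sqrt n$-consistent estimator, then $D_3(\hat w)=O_P(n^{-3/4})$ and $\hat q_\alpha(\hat w)-q_\alpha(w_0)=O_P(n^{-1/2})$.
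\end{theorem}

Section~\ref{Half} bounds population and empirical symmetric differences. Section~\ref{Uniform} turns these bounds into upper bounds for quantiles, and Section~\ref{Lower} proves matching lower bounds at small radii. Section~\ref{Ratio} treats large radii and finds the constant. Section~\ref{MainTheorem} proves both theorems, and Section~\ref{Discuss} considers other laws.

\section{Symmetric Difference Bounds for Half-Spaces}\label{Half}

Throughout this section $s,s'\in[1/2,3/2]$. For $|x|\le1/2$, the slab $B(u,x)=A(u,1+x)\triangle A(u,1)$ has probability $\tau|x|$.

\subsection{The Population Bound}

\begin{lemma}[Wedges and slabs]\label{pop}
For unit vectors $u,v$,
\begin{align}
P\{A(u,s)\triangle A(v,s')\}&\le C\tau\{d(u,v)+|s-s'|\},\label{wedge}\\
P\{B(u,x)\cap B(v,x)\}&\le C\tau x^2/d(u,v)\qquad\text{if }0<d(u,v)\le\pi/2.\label{slab}
\end{align}
\end{lemma}

\begin{proof}
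Put $\theta=d(u,v)$. For a standard bivariate normal pair, the derivative of an orthant probability with respect to the correlation is the density at the corner \cite{plackett}. Hence
\[
P(\ip uZ>y\ge\ip vZ)=\frac1{2\pi}\int_0^\theta e^{-y^2/(1+\cos\phi)}\,d\phi\le\frac\theta{2\pi}e^{-y^2/2}.
\]
Take $y=t(s)V$. Since $\E e^{-t(s)^2V^2/2}=(1+t(s)^2/\nu)^{-\nu/2}\le C\tau$, we obtain \eqref{wedge} for $s=s'$. Changing $s$ to $s'$ adds at most $\tau|s-s'|$.

Next condition on a value of $\ip uX$ for which $X\in B(u,x)$. By Lemma~\ref{facts}(a,b), the conditional density of $\ip vX$ is at most $C/(\lambda\theta)$. The slab $B(v,x)$ has width at most $C\lambda|x|$, and \eqref{slab} follows.
\end{proof}

\subsection{The Empirical Bound}

\begin{lemma}[Crossings]\label{cross}
There is $C_1=C_1(\nu)$ with the following property. Fix $v$, $s$, $h\ge0$ and a positive integer $k$ such that
\[
C_1\{Nh+(pN^2h^2)^{1/3}\}\le k\le N.
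\]
With probability at least $1-e^{-k}$, we have $\#\{A(u,s)\triangle A(v,s)\}<k$ for all $u\in U(v,h)$.
\end{lemma}

\begin{proof}
We take $C_1\ge2$, so $h\le1/2$. Put $t=t(s)$ and write $Z=\zeta v+Z'$ with $Z'\perp v$. Let $u=v\cos\theta+u'\sin\theta$, where $u'\perp v$ is a unit vector and $0\le\theta\le h$. Then $X\in A(v,s)$ means $\zeta-tV>0$, while $X\in A(u,s)$ means
\[
\zeta-tV+\ip{u'}{Z'}\tan\theta-(\sec\theta-1)tV>0.
\]
We have $\tan\theta\le2h$ and $\sec\theta-1\le h^2$. So if exactly one of the two inequalities holds, then
\begin{equation}\label{gap}
\Delta:=(|\zeta-tV|-h^2|t|V)_+\le2h|\ip{u'}{Z'}|.
\end{equation}
The variable $\Delta$ does not depend on $u$ and is independent of $Z'$. We claim that, for some $C_0\ge1$,
\begin{equation}\label{laplace}
\E e^{-\vartheta\Delta}\le C_0\tau/\vartheta\qquad\text{whenever }\vartheta\ge1\text{ and }\vartheta h\le1.
\end{equation}
With $t_\pm=t\pm h^2|t|$, $\Delta$ is the distance from $\zeta$ to $[t_-V,t_+V]$. Lemma~\ref{facts}(a) gives $P(\Delta=0)\le C\tau h^2\le C\tau/\vartheta$. If $\Delta>0$, it equals one of $|\zeta-t_\pm V|$. The normal density at $y+x$ is at most $Ce^{-|y|/2}e^{|x|/2}$, so $\E e^{-\vartheta|\zeta-y|}\le Ce^{-|y|/2}/\vartheta$. The density of $V$ at $x$ is at most $Cx^{\nu-1}$, so $\E e^{-|t_\pm|V/2}\le C(1+|t|)^{-\nu}\le C\tau$. This proves \eqref{laplace}.

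Suppose that $k$ observations satisfy \eqref{gap} with the same $u'$. Then there are a set $I$ of $k$ indices and signs $\epsilon_i$ such that
\[
\sum_{i\in I}\Delta_i\le2h\Big\|\sum_{i\in I}\epsilon_iZ_i'\Big\|.
\]
For fixed $I$ and signs, the norm is distributed as $\sqrt k\,\chi_{p-1}$. Gaussian concentration gives $\E e^{y\chi_{p-1}}\le e^{y\sqrt p+y^2/2}$ for $y\ge0$. By the exponential Markov inequality and a union bound over at most $(2en/k)^k$ choices, the event has probability at most
\[
\Big[\frac{2eC_0N}{k\vartheta}\exp\big\{2\vartheta h\sqrt{p/k}+2\vartheta^2h^2\big\}\Big]^k .
\]
Choose $C_1=2e^6C_0$ and $\vartheta=C_1N/k$. The conditions on $k$ give $\vartheta\ge1$, $\vartheta h\le1$ and $\vartheta h\sqrt{p/k}\le1$. The bracket is therefore at most $e^{-5}e^4=e^{-1}$.
\end{proof}

\section{Uniform Convergence and Empirical Quantile Bounds}\label{Uniform}

\subsection{Local Oscillation}

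Give $U\times[1-a,1+a]$ the metric $\max\{d(u,v),|s-s'|\}$. Let $\omega(a,h)$ be the supremum of $|Y(u,s)-Y(v,s')|$ over pairs of its points at distance at most $h$.

\begin{lemma}[Oscillation]\label{osc}
Let $0\le a\le1/2$, $h>0$ and $H\ge p\log(e+r/h)+\log(e+a/h)$. Put $\varepsilon=\sqrt{hH/N}+H/N$. If $\varepsilon\le c$, then $\omega(a,h)\le C\varepsilon$ with probability at least $1-Ce^{-H}$.
\end{lemma}

\begin{proof}
Put $h_j=2^{-j}h$, and let $J\ge0$ be the least integer with $h_J\le H/N$. Since $2^J\le\max(1,2Nh/H)$, we have $(J+1)^2H/N\le C\varepsilon$. Let $\mathcal T_j$ be the product of an $h_j$-net of $U$ and a grid of $[1-a,1+a]$ that contains the endpoints and has spacing at most $h_j$. By (T1) we can arrange that $\log|\mathcal T_j|\le C(j+1)H$. Set $\mathcal T_{-1}=\emptyset$.

Apply \eqref{wedge}, (T2) and a union bound. Outside an event of probability $Ce^{-H}$, for every $j\le J$, the values of $Y$ at any two points of $\mathcal T_j\cup\mathcal T_{j-1}$ within distance $3h_j$ differ by at most
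\begin{equation}\label{links}
C\big\{\sqrt{h_j(j+1)H/N}+(j+1)H/N\big\}.
\end{equation}
The sum of these bounds over $j\le J$ is at most $C\varepsilon$.

Next apply Lemma~\ref{cross} at every point of $\mathcal T_J$, with radius $h_J$ and $k=\lceil C(J+1)H\rceil$. This is allowed because $Nh_J\le H$, $p\le H$ and $k\le CN\varepsilon\le N$. If the constant in $k$ is large, the total failure probability is at most $e^{-H}$.

Given $(u,s)$, take a direction $v$ of the last net within $h_J$ of $u$, and neighboring grid points $s_-\le s\le s_+$. Since $\#A(u,s)$ increases with $s$,
\[
Y(v,s_-)-k/N-h_J\le Y(u,s)\le Y(v,s_+)+k/N+h_J .
\]
With \eqref{links}, this gives $|Y(u,s)-Y(v,s_-)|\le C\varepsilon$. Now pass from $(v,s_-)$ through the points of $\mathcal T_{J-1},\dots,\mathcal T_0$ nearest to $(u,s)$, using \eqref{links} at each step. Two starting points within distance $h$ lead to points of $\mathcal T_0$ within distance $3h$. One more use of \eqref{links} completes the proof.
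\end{proof}

\subsection{Upper Bounds for the Quantile and the Remainder}

\begin{proposition}\label{upper}
We have $\Gamma=O_P(\delta)$, $\sup_U|\hat s-1|=O_P(\delta)$ and $\sup_U|\rho|=O_P(N^{-3/4}+\kappa)$.
\end{proposition}

\begin{proof}
Fix $\eta>0$. We claim that there is $C_\eta\ge1$ such that, for each fixed $K\ge1$, $a=K\delta$ and large $n$, with probability at least $1-\eta$,
\begin{equation}\label{claim}
|Y(u_0,1)|\le C_\eta N^{-1/2},\qquad \sup_{u\in U,\,|s-1|\le a}|Y(u,s)-Y(u_0,1)|\le\varepsilon_n:=C_\eta\big(\kappa+\sqrt{a/N}\big).
\end{equation}
The first bound is Chebyshev's inequality, and (T3) gives the second for $u=u_0$. It remains to change the direction.

If $r>p/N$, use Lemma~\ref{osc} with $h=r$ and $H=xp+\log(e+a/r)$, where $x\ge2$ is large in terms of $\eta$. By Lemma~\ref{facts}(c) and $aN\ge1$,
\[
\sqrt{rH/N}\le(\sqrt x+1)\kappa+\sqrt{a/N},\qquad H/N\le x\kappa+\log(e+aN)/N\le x\kappa+C\sqrt{a/N}.
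\]
If $r\le p/N$, take a grid of $[1-a,1+a]$ with spacing at most $1/N$ and at most $N+2$ points. At each grid point apply Lemma~\ref{cross} with $v=u_0$, $h=r$ and $k=\lceil2C_1N\kappa+2\log N\rceil$. The failure probability is at most $(N+2)N^{-2}$. By monotonicity, $Y(u,s)$ lies between the values of $Y(u_0,\cdot)$ at the two neighboring grid points, up to an error $(k+1)/N\le C(\kappa+\sqrt{a/N})$. This proves \eqref{claim}.

Since $\sqrt{a/N}=o(\delta)$, for large $n$ we have $\varepsilon_n\le2C_\eta\delta$, and \eqref{claim} gives $\Gamma\le3C_\eta\delta$. Take $K=11C_\eta$. Lemma~\ref{inv} then applies with $y=0$ and $\varepsilon=2\varepsilon_n$, so $\sup_U|\rho|\le4\varepsilon_n$. Lemma~\ref{facts}(d) and the bound $|1-\hat s|\le|\rho|+\Gamma$ finish the proof.
\end{proof}

\section{Multivariate $t_\nu$ Distribution and Unfavorable Projections}\label{Lower}

\subsection{A Fixed Projection}

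The following facts are classical at a fixed level \cite{kiefer67}. We include the argument because $\alpha$ may vary.

\begin{lemma}\label{fixed}
Both $\sqrt{N/\alpha}\,Y(u_0,1)$ and $\sqrt{N/\alpha}\,(1-\hat s(u_0))$ converge in law to $N(0,1)$. Moreover, $|\rho(u_0)|\gtrsim_PN^{-3/4}$.
\end{lemma}

\begin{proof}
The limits follow from the binomial central limit theorem and Proposition~\ref{upper} with $r=0$. Write $\hat s=\hat s(u_0)$ and $k=\lfloor N\rfloor+1$. Then $\tau\hat s$ is the $k$th smallest of the uniform variables $\bar G(\ip{u_0}{X_i})$. Given $\hat s$, the count $\#A(u_0,1)$ has law
\[
\mathrm{Bin}(k-1,1/\hat s)\ \text{ if }\hat s>1,\qquad k+\mathrm{Bin}\Big(n-k,\frac{\tau(1-\hat s)}{1-\tau\hat s}\Big)\ \text{ if }\hat s<1 .
\]
Its conditional variance satisfies $\sigma^2\asymp_PN|1-\hat s|\asymp_P\sqrt N$. A binomial law with variance $\sigma^2$ has atoms of size at most $C/\sigma$. Hence $P(N|\rho(u_0)|\le\eta N^{1/4}\mid\hat s)\le C(\eta N^{1/4}+1)/\sigma$, which proves the last assertion.
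\end{proof}

\subsection{A Projection Chosen from the Sample}

We now rotate $u_0$ through an angle $h$ so that the observations in a window of width $\lambda\ell$ below the quantile move up by $\lambda\beta$.

\begin{lemma}[Imitating a perturbed law]\label{shift}
There is $c_0=c_0(\nu)>0$ with the following property. Let $p\ge3$, $0<h\le r$, $\beta>0$ and $\max(h,\beta)\le\ell\le c_0$. On an enlarged probability space there are a random $u_*\in U$ and i.i.d.\ variables $y_1,\dots,y_n$ with a continuous law, such that
\begin{equation}\label{couple}
P\big(\ip{u_*}{X_i}=y_i\text{ for all }i\big)\ge1-C(1+N\beta^2\ell/h^2)/p .
\end{equation}
Their law is given by $P(y_1>z+\lambda x)=\bar G(z+\lambda x)+\tau m(x)$, where
\begin{enumerate}
\item[(a)] $0\le m\le C\beta$, and $m(x)\le C\beta\ell/|x|$ for $|x|\ge4\ell$;
\item[(b)] $m(x)\ge c\beta$ for $0\le x\le\beta/2$;
\item[(c)] if $\beta=\ell$, then $m(0)-m(x)\ge c\min(x,\beta)-Ch$ for $x\ge0$.
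\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z_i=\zeta_iu_0+Z_i'$, and let $\mathbf Z$ be the $n\times(p-1)$ matrix with rows $Z_i'\in u_0^\perp$. It is independent of the $\sigma$-field $\mathcal F$ generated by the pairs $(\zeta_i,V_i)$. Put
\[
\xi_i=\frac{(\zeta_i/V_i)\cos h-z}\lambda,\qquad I_i=\mathbf 1\{-\ell<\xi_i\le0\},\qquad b_i=\frac{\lambda\beta V_iI_i}{\sin h}.
\]
Choose $c_0\le1/2$ so that $1+|z+\lambda x|\asymp\lambda$ for $|x|\le5c_0$. By Lemma~\ref{facts}(a,b), $\xi_i$ has density of order $\tau$ on $(-\ell,0]$, and $\E(V_i^2\mid\xi_i)\le C\lambda^{-2}$ there. Thus $\E\|b\|^2\le CN\beta^2\ell/h^2$.

Condition on $\mathcal F$. Let $\bar b=b/\|b\|$, or a fixed unit vector if $b=0$. The vector $\mathbf z=\mathbf Z^\top\bar b$ is standard normal and independent of $\mathbf Z_\perp=(I-\bar b\bar b^\top)\mathbf Z$. Let $\gamma_0$ be a further independent $N(0,1)$ variable. Since $p-1\ge2$, we can choose a unit vector $u'\perp u_0$, as a measurable function of $(\mathbf z,\gamma_0,\|b\|)$, such that
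\[
\ip{\mathbf z}{u'}=\gamma_0+\|b\|\qquad\text{on the event }\mathcal E=\{|\gamma_0|+\|b\|\le\|\mathbf z\|\}.
\]
Given $(\mathcal F,\mathbf z,\gamma_0)$, the vector $\mathbf Z_\perp u'$ has law $N(0,I-\bar b\bar b^\top)$. Hence $\gamma=\gamma_0\bar b+\mathbf Z_\perp u'$ is standard normal in $\mathbb R^n$ and independent of $\mathcal F$. On $\mathcal E$ we have $\mathbf Zu'=\gamma+b$. The inequalities of Markov and Chebyshev give $P(\mathcal E^c)\le C(1+\E\|b\|^2)/p$. Therefore \eqref{couple} holds with
\[
u_*=u_0\cos h+u'\sin h,\qquad y_i=y_i^0+\lambda\beta I_i,\qquad y_i^0=(\zeta_i\cos h+\gamma_i\sin h)/V_i .
\]
The $y_i$ are i.i.d., and $y_i^0\sim t_\nu$.

Drop the index $i$. By Lemma~\ref{facts}(b), $(y^0-z)/\lambda=\xi+h\varsigma(\xi)T$. Here $T\sim t_{\nu+1}$ is independent of $\xi$, and $c\le\varsigma\le C$ on $(-\ell,0]$. Consequently
\begin{equation}\label{mdef}
m(x)=\tau^{-1}P\{-\ell<\xi\le0,\ x-\beta<\xi+h\varsigma(\xi)T\le x\}.
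\end{equation}

(a) For $|x|\le4\ell$, drop the first condition in \eqref{mdef} and use the density of $y^0$ to get $m(x)\le C\beta$. For $|x|\ge4\ell$, the noise $h\varsigma(\xi)T$ must lie in an interval of length $\beta$ at distance at least $|x|/2$ from $0$. Its conditional density is symmetric and unimodal, so it is at most $1/|x|$ there. The first condition has probability at most $C\tau\ell$.

(b) If $\beta\le h$, restrict to $-h<\xi\le0$. The noise must then lie in a subinterval of $[-h,2h]$ of length $\beta$, which has conditional probability at least $c\beta/h$. If $\beta>h$, restrict to $-\beta/4<\xi\le0$ and to noise in $(-h/4,0]$.

(c) Let $m^0$ be \eqref{mdef} without the noise. The two events differ only if $\xi\in(-\ell,0]$ lies within $Ch|T|$ of $x$ or of $x-\beta$. Since $\E|T|<\infty$, we get $|m-m^0|\le Ch$. Finally,
\[
m^0(0)-m^0(x)=\tau^{-1}P\{-\beta<\xi\le\min(x,\beta)-\beta\}\ge c\min(x,\beta).\qedhere
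\]
\end{proof}

\subsection{Lower Bounds for the Quantile and the Remainder}

\begin{proposition}\label{lower}
We have $\Gamma\gtrsim_P\delta$ and $\sup_U|\hat s-1|\gtrsim_P\delta$. If $r=O(\delta)$, then also $\sup_U|\rho|\gtrsim_PN^{-3/4}+\kappa$.
\end{proposition}

\begin{proof}
Fix a small $\eta>0$. We apply Lemma~\ref{shift} with one of the choices
\[
\text{(I)}\quad(h,\ell,\beta)=\eta\,(r,\ r+\kappa,\ \kappa),\qquad\qquad\text{(II)}\quad(h,\ell,\beta)=(\eta^4r,\ \eta^3\kappa,\ \eta^3\kappa).
\]
Since $N\kappa^2\le pr$ and $N\kappa^3\le pr^2$, the failure probability in \eqref{couple} is at most $C\eta+C/p$ for either choice. Let $\tilde Y,\tilde s,\tilde\rho$ be the analogues of $Y,\hat s,\rho$ computed from $y_1,\dots,y_n$, with the same $\bar G$ and $t(\cdot)$. Let $z+\lambda\tilde x$ be the sample $\alpha$-quantile of the $y_i$. For $s\in[1/2,3/2]$,
\[
\E\tilde Y(s)=m(x_s),\qquad\operatorname{Var}\tilde Y(s)\le C/N,
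\]
where $x_s=(t(s)-z)/\lambda$ has the same sign and order as $1-s$.

\emph{The first two assertions.} If $\kappa=O(N^{-1/2})$, use Lemma~\ref{fixed}. If $\kappa\sqrt N\to\infty$, then $\delta\sim\kappa$, and $pr\ge N\kappa^2$ forces $p\to\infty$. Take choice (I). By (b) and Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{drift}
\tilde Y(1)\ge c_1\beta,\qquad s+\tilde Y(s)>1\quad\text{at }s=1-c_2\beta,
\end{equation}
for small constants $c_1,c_2$. By \eqref{switch}, $\tilde s<1-c_2\beta$. Both assertions follow because $\eta$ is arbitrary.

\emph{The remainder.} Let $r=O(\delta)$. By Lemma~\ref{fixed} we may assume $\kappa N^{3/4}\to\infty$. Then $\delta/N=o(\kappa^2)$, and $\kappa^2\le pr/N=O(p\delta/N)$ forces $p\to\infty$.

Work on the event in \eqref{couple}, where $\tilde s-1=O_P(\delta)$ by Proposition~\ref{upper}. The $y_i$ have no ties, so $|\tilde s+\tilde Y(\tilde s)-1|\le1/N$. By (a), for fixed $K$ the interval $\{t(s):|s-1|\le K\delta\}$ has probability $O(\tau\delta)$ under their law. Hence (T3) gives
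\begin{equation}\label{rhom}
\tilde\rho=\tilde Y(\tilde s)-\tilde Y(1)+O(1/N)=m(\tilde x)-m(0)+O_P\big(\sqrt{\delta/N}\big),
\end{equation}
and the last term is $o_P(\kappa)$.

\medskip\noindent\textbf{Case 1: $\kappa=O(N^{-1/2})$.} Then $r+\kappa\le KN^{-1/2}$ for some $K$. Take choice (I). By (a) and (b), there is $K_0=K_0(\nu)$ such that $m(x)\le m(0)/2$ for $|x|\ge K_0\ell$. Let $\bar G_*$ be the tail function of $y_1$. If $|\tilde x|\le K_0\ell$, then
\[
|\bar G_*(z+\lambda\tilde x)/\tau-1|\le C\ell\le CK\eta N^{-1/2}.
\]
But $\bar G_*(z+\lambda\tilde x)/\tau$ has the law of $\hat s(u_0)$. By Lemma~\ref{fixed}, this event has probability at most $CK\eta+o(1)$. Outside it, \eqref{rhom} gives $|\tilde\rho|\ge c\eta\kappa-o_P(\kappa)$.

\medskip\noindent\textbf{Case 2: $\kappa\sqrt N\to\infty$.} Then $r\le K\kappa$ for some $K$. Take choice (II), which is admissible for small $\eta$ because $h\le K\eta\beta$. The bounds \eqref{drift} hold as before. Either $|\tilde\rho|\ge c_1\beta/2$, or $1-\tilde s=\tilde\rho+\tilde Y(1)\ge c_1\beta/2$. In the latter event $\tilde x\ge c\beta$, so (c) and \eqref{rhom} give $|\tilde\rho|\ge(c-CK\eta)\beta-o_P(\kappa)$.

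\medskip
In both cases $\sup_U|\rho|\ge c\eta^3\kappa$ with probability at least $1-O(\eta)-o(1)$, for every small $\eta$. This is the last assertion.
\end{proof}

\section{Local Asymptotics and Kiefer's Ratio Law}\label{Ratio}

When $r/\delta\to\infty$, the cap contains many directions whose quantile slabs are nearly disjoint. The largest remainder then behaves like a maximum of independent variables.

\subsection{Nearly Disjoint Sets}

\begin{lemma}\label{disjoint}
For each $n$, let $B_1,\dots,B_M$ be sets of common probability $\sigma^2/n\to0$, with $\max_{j\ne k}nP(B_j\cap B_k)=o(\sigma^2)$. Suppose that $\log M\sim\Lambda\to\infty$ and $\Lambda=o(\sigma^2)$. Put $Q=\max_j|\#B_j-\sigma^2|$. For fixed $\eta\in(0,1)$ and large $n$,
\[
P\big\{Q\le(1-\eta)\sigma\sqrt{2\Lambda}\big\}\le2e^{-c\eta^2\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $S_j=\#B_j-\sigma^2$ and $x=(1-\eta/2)\sigma\sqrt{2\Lambda}$. By (T4),
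\[
P_1:=P(S_j\ge x)=\exp\{-(1-\eta/2)^2\Lambda+o(\Lambda)\},
\]
so $MP_1\to\infty$. For $j\ne k$, the variance of $S_j+S_k$ is at most $(2+o(1))\sigma^2$. Hence (T2) gives $P(S_j+S_k\ge2x)\le P_1^2e^{o(\Lambda)}$, uniformly in the pair. The second-moment inequality for the number of $j$ with $S_j\ge x$ yields
\[
P(Q\ge x)\ge\frac{(MP_1)^2}{MP_1+(MP_1)^2e^{o(\Lambda)}}\ge e^{-o(\Lambda)} .
\]
By (T2) and a union bound, $\E Q\le C(\sigma\sqrt\Lambda+\Lambda)=o(\sigma^2)$. With $y=(\eta/4)\sigma\sqrt{2\Lambda}$, (T5) therefore gives $P(|Q-\E Q|\ge y)\le2e^{-c\eta^2\Lambda}$. For large $n$ this is less than $P(Q\ge x)$, so $\E Q>x-y$. The same inequality now bounds $P(Q\le x-2y)$.
\end{proof}

\subsection{The Ratio Law}

\begin{proposition}\label{ratio}
Suppose $L:=\log(r/\delta)\to\infty$, and put $\Lambda=(p-1)L$. Then
\[
\sup_U|\rho|=(1+o_P(1))\sqrt{2\Lambda\Gamma/N}.
\]
\end{proposition}

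\begin{proof}
Put $\psi=\sqrt{\delta\Lambda/N}$ and $W(u,x)=Y(u,1+x)-Y(u,1)$. Up to sign, $NW(u,x)$ is the centered count of the slab $B(u,x)$. Since $r>\kappa$, Lemma~\ref{facts}(c) gives $p/N=\kappa^2/r\le\delta e^{-L}$. Hence
\begin{equation}\label{scales}
\Lambda/(N\delta)\le Le^{-L},\qquad\psi\le\delta\sqrt{Le^{-L}},\qquad\Lambda/N=o(\psi),\qquad\delta\le\pi e^{-L}.
\end{equation}

\emph{Step 1: reduction to slabs.} Let $a=2L\delta$ and $h_*=\delta L^{-1/3}$. Apply Lemma~\ref{osc} twice with $H=C\Lambda$ and once with $H=Cp\log L$. With probability tending to one,
\begin{gather}
\omega(a,L\delta)\le C\sqrt L\,\psi,\qquad\omega(a,h_*)\le\varepsilon_n:=C(L^{-1/6}\psi+\Lambda/N)=o(\psi),\label{om1}\\
\omega(0,3r/L)\le C\delta\sqrt{(\log L)/L}\le h_*/2.\label{om2}
\end{gather}
By Proposition~\ref{upper}, also $\Gamma\le L\delta$ with probability tending to one. We work on these events.

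For $u\in U$ let $y=W(u,-Y(u,1))$. By \eqref{scales} and \eqref{om1}, $|y|+2\varepsilon_n\le h_*$ for large $n$. Lemma~\ref{inv} thus applies with $\varepsilon=\varepsilon_n$ and gives $|\rho(u)-y|\le2\varepsilon_n$. Using \eqref{om1} again, for $u,v\in U$,
\begin{equation}\label{reduce}
|\rho(u)-W(v,x)|\le4\varepsilon_n\qquad\text{if }d(u,v)\le h_*\text{ and }|x+Y(u,1)|\le h_* .
\end{equation}
Let $\mathcal G=\{j\delta/L:j\in\mathbb Z,\ 1\le|j|\le L^2\}$. Every point of $[-L\delta,L\delta]$ lies within $\delta/L$ of $\mathcal G$. Moreover $\log|\mathcal G|=o(\Lambda)$, and \eqref{scales} gives $\Lambda=o(N|x|)$ uniformly in $x\in\mathcal G$. Fix $\eta\in(0,1)$.

\emph{Step 2: upper bound.} By (T1), $U$ has an $h_*$-net with at most $e^{(1+o(1))\Lambda}$ points. For $v$ in the net and $x\in\mathcal G$, (T2) gives
\[
P\big\{|W(v,x)|>(1+\eta)\sqrt{2\Lambda|x|/N}\big\}\le2e^{-(1+\eta)^2(1-o(1))\Lambda}.
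\]
A union bound and \eqref{reduce} show that, with probability tending to one,
\begin{equation}\label{up}
\sup_U|\rho|\le(1+\eta)\sqrt{2\Lambda(\Gamma+\delta/L)/N}+4\varepsilon_n .
\end{equation}

\emph{Step 3: lower bound.} Let $\mathcal V$ be an $(r/L)$-net of $U(u_0,r-r/L)$ with $\log|\mathcal V|\le(p-1)\log(CL)=o(\Lambda)$. For $v\in\mathcal V$, let $\mathcal T_v$ be a maximal $L^2\delta$-separated subset of $U(v,r/L)\subset U$. By (T1), $\log|\mathcal T_v|\sim\Lambda$.

For $x\in\mathcal G$, the slabs $B(u,x)$ with $u\in\mathcal T_v$ have probability $\tau|x|\to0$. By \eqref{slab}, their pairwise intersections have probability at most $C\tau|x|/L$. So Lemma~\ref{disjoint} applies with $\sigma^2=N|x|$. It applies to every sequence of pairs $(v,x)$, hence uniformly in the pair, and there are only $e^{o(\Lambda)}$ pairs. With probability tending to one, therefore,
\begin{equation}\label{everywhere}
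\max_{u\in\mathcal T_v}|W(u,x)|\ge(1-\eta)\sqrt{2\Lambda|x|/N}\qquad\text{for all }v\in\mathcal V,\ x\in\mathcal G .
\end{equation}

The function $Y(\cdot,1)$ takes finitely many values, so $|Y(u_1,1)|=\Gamma$ for some $u_1\in U$. Choose $v\in\mathcal V$ within $2r/L$ of $u_1$, and $x\in\mathcal G$ within $\delta/L$ of $-Y(u_1,1)$. Let $u$ attain the maximum in \eqref{everywhere}. Then $d(u,u_1)\le3r/L$, so \eqref{om2} gives $|x+Y(u,1)|\le h_*$. By \eqref{reduce}, $|\rho(u)-W(u,x)|\le4\varepsilon_n$, and hence
\[
|\rho(u)|\ge(1-\eta)\sqrt{2\Lambda(\Gamma-\delta/L)_+/N}-4\varepsilon_n .
\]
By Proposition~\ref{lower}, $\Gamma\gtrsim_P\delta$. Thus $\delta/L=o_P(\Gamma)$ and $\varepsilon_n=o_P(\sqrt{\Lambda\Gamma/N})$. Combining the last display with \eqref{up} and letting $\eta\downarrow0$ proves the proposition.
\end{proof}

\section{Main Stability Theorem}\label{MainTheorem}

\begin{theorem}[Main stability theorem]\label{main}
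Assume (A1) and (A2). Then $\|D_2+D_3\|_r\to0$ in probability if and only if $pr^2/N\to0$. When this condition holds:
\begin{enumerate}
\item[(i)] $\|D_2\|_r\asymp_P\delta$ and $\|D_2+D_3\|_r\asymp_P\delta$.
\item[(ii)] $\|D_3\|_r\asymp_P\Psi$.
\item[(iii)] If $r/\delta\to\infty$, then
\[
\frac{\sqrt N\,\|D_3\|_r}{\big\{(p-1)\log(r/\delta)\,\|D_2\|_r\big\}^{1/2}}\xrightarrow{\ P\ }\sqrt2 .
\]
\item[(iv)] Every estimator with $\angle(\hat w,w_0)=O_P(r)$ satisfies $D_3(\hat w)/\lambda_{\hat w}=O_P(\Psi)$, however it depends on the sample. There is a Borel function $\hat w$ of the sample with $\angle(\hat w,w_0)\le r$, $\sigma_{\hat w}=\sigma_{w_0}$ and $|D_3(\hat w)|/\lambda_{\hat w}\asymp_P\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $pr^2/N\to0$. By \eqref{taylor} and Proposition~\ref{upper},
\[
\|D_2\|_r=\Gamma,\qquad\|D_2+D_3\|_r=\sup_U|1-\hat s|+O_P(\delta^2),\qquad\|D_3\|_r=\sup_U|\rho|+O_P(\delta^2).
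\]
By Lemma~\ref{facts}(d), $\delta^2$ is negligible relative to both $\delta$ and $\Psi$. Propositions~\ref{upper} and~\ref{lower} give (i), and with it the sufficiency of the condition. They also give (ii) when $r=O(\delta)$. Proposition~\ref{ratio} gives (iii), and (i) and (iii) give (ii) when $r/\delta\to\infty$. Passing to subsequences proves (ii) in general.

For (iv), replace $r$ by $\min(Kr,\pi)$ with $K\ge1$ fixed. This changes $\kappa$, $\delta$ and $r/\delta$ by bounded factors, and so changes $\Psi$ by a bounded factor. The upper bound then follows from (ii). For fixed $n$, the function $D_3/\lambda_w=(\hat z(u)-z)/\lambda-Y(u,1)$ is semialgebraic in $(u,X_1,\dots,X_n)$. A semialgebraic family of nonempty sets has a semialgebraic, hence Borel, selection \cite[Chapter 6]{vdd}. Select $\hat u\in U$ at which the absolute value is at least $\|D_3\|_r/2$, and put $\hat w=\sigma_{w_0}\Sigma^{-1/2}\hat u$.

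For necessity, suppose that $\|D_2+D_3\|_r\to0$ in probability while $pr^2/N$ stays away from zero along a subsequence. Then $\kappa$ also stays away from zero there. Choose $\varepsilon_n\downarrow0$ with $\|D_2+D_3\|_r=o_P(\varepsilon_n)$. By continuity, for large $n$ there is a radius $r'\le r$ at which $\kappa$ equals $\varepsilon_n$. Since $pr'^2/N\le\max(\pi\varepsilon_n^2,\varepsilon_n^3)\to0$, part (i) gives $\|D_2+D_3\|_{r'}\gtrsim_P\varepsilon_n$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{early}]
For $r=N^{-1/2}$ we have $r\le\delta$ and $\kappa\ge N^{-3/4}$, so $\Psi\asymp\kappa$. For $r=(p/N)^{1/2}$ we have $\kappa=(p/N)^{3/4}$. If $p\le N^{1/3}$, then $\delta\asymp N^{-1/2}$ and $r/\delta\asymp\sqrt p$. Otherwise $\delta\asymp\kappa$ and $r/\delta\asymp(N/p)^{1/4}$. For $r=\pi$ we have $\delta\asymp(p/N)^{1/2}$. Substitution in Theorem~\ref{main}(ii) gives the middle column, and comparison with $N^{-1/2}$ gives the last.

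With fixed parameters, a $\sqrt n$-consistent estimator has $\angle(\hat w,w_0)=O_P(n^{-1/2})$, $\lambda_{\hat w}=O_P(1)$ and $D_1(\hat w)=O_P(n^{-1/2})$. The final assertion follows from (i) and (iv).
\end{proof}

\section{Discussion}\label{Discuss}

\subsection{The Effect of the Tail and the Dimension}

The level enters the rates only through $N$ and the unit $\lambda_w\asymp\sigma_w(1-\alpha)^{-1/\nu}$. For fixed $p$ and $r=O(N^{-1/2})$, the largest remainder among weights with $\sigma_w=1$ therefore has order
\[
n^{-3/4}(1-\alpha)^{-3/4-1/\nu}.
\]
This quantifies the growth of $D_3$ with heavier tails and higher levels that is discussed in \cite{source}.

In high dimension the linearization can fail even though the quantile is stable. If $r=O(p/N)$ and $\kappa\ge N^{-1/2}$, then $\Psi\asymp\delta$, so $\|D_3\|_r$ is as large as $\|D_2\|_r$.

\subsection{Beyond the Multivariate $t$ Model}

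The upper bounds and the ratio law use little of the model. Let $X$ now have a general law with continuous projections. For $u\in U$ and $s$ in a fixed neighborhood of $1$, suppose that $P(\ip uX>t)=s\tau$ has a unique solution $t_u(s)$. Suppose also that $t_u'(1)<0$ and $|t_u''(s)|\le C|t_u'(1)|$. Define $A(u,s)$ using $t_u(s)$, and $\hat s(u)$ using the tail function of $\ip uX$. Constants may now depend on those in the hypotheses.

\begin{proposition}
In this setting assume (A2), (A3), \eqref{wedge} and $p\log n=o(N\Psi)$. Then $\|D_2\|_r=O_P(\delta)$ and $\|D_3\|_r=O_P(\Psi)$. If also \eqref{slab} holds and $pr=O(1)$, then Theorem~\ref{main}(iii) holds.
\end{proposition}

\begin{proof}
Relations \eqref{taylor} and \eqref{switch} remain valid near $s=1$, which is the only range used. We replace Lemma~\ref{cross} by the Vapnik--Chervonenkis relative deviation inequality \cite[Theorem 5.1]{bbl}. It implies that, with probability tending to one, $\#B\le2nP(B)+Cp\log n$ for every symmetric difference $B$ of two half-spaces. By \eqref{wedge}, the crossing count at radius $h$ is thus at most $C(Nh+p\log n)$.

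This adds $Cp\log n/N=o(\Psi)$ to the bounds in Lemma~\ref{osc} and \eqref{claim}. Proposition~\ref{upper} and Steps 1 and 2 of Proposition~\ref{ratio} absorb such a term, and they give the upper bounds. Step 3 needs in addition only \eqref{slab} and $\Gamma\gtrsim_P\delta$. If $pr=O(1)$, then $\delta\asymp N^{-1/2}$, and the latter bound follows from the central limit theorem for $Y(u_0,1)$.
\end{proof}

For fixed $p$ and $\alpha$, the conditions $p\log n=o(N\Psi)$ and $pr=O(1)$ hold automatically.

\subsection{Scope of the Results}

The lower bounds concern the worst estimator of a given accuracy. This is the relevant benchmark when, as in \cite{source}, only the accuracy of $\hat w$ is assumed. A particular estimator can do better. For example, if $\hat w$ is independent of the sample, conditioning reduces the problem to $r=0$, and the rate is $N^{-3/4}$ in every dimension. Our statements hold in probability and at one level $\alpha$ for each $n$. They do not include the almost sure results or the suprema over all levels in \cite{ab,ac}.

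\appendix
\section{Elementary Facts on the Student Law and the Rates}\label{App}

\begin{proof}[Proof of Lemma~\ref{facts}]
(a) The formula for the Student density gives $g(x)\asymp(1+|x|)^{-\nu-1}$ and $|g'(x)|\le Cg(x)/(1+|x|)$. It also gives $\bar G(x)\asymp(1+|x|)^{-\nu}$ whenever $\bar G(x)\le3/4$. Since $s\tau\le3/4$, we get $1+|t(s)|\asymp\tau^{-1/\nu}$. The rest follows from $t'=-\tau/g(t)$ and $t''=-\tau^2g'(t)/g(t)^3$.

(b) Given $x$, the density of $V$ at $y>0$ is proportional to $y^\nu e^{-(\nu+x^2)y^2/2}$. So $(\nu+x^2)V^2$ has law $\chi^2_{\nu+1}$ and is independent of $x$. Both claims follow.

(c) The two terms in $\kappa$ are weighted geometric means of $p/N$ and $r$, and for $r>0$ their ratio is $\{p/(Nr)\}^{1/6}$.

(d) By (A2) and (A3), $\delta\to0$. Also $\sqrt{\delta/N}\le N^{-3/4}+(\kappa+1/N)/2$. If $r\le\delta$, then $\delta^2\le2/N+2\kappa^2=o(\Psi)$.

If $r>\delta$, then $\kappa=(pr/N)^{1/2}\ge N^{-3/4}$ by (c), and $\delta\log(er/\delta)\le r$ gives $\Psi\le\kappa$. Moreover $\delta^2\le Cp/N$, so $\Psi\ge\sqrt{p\delta/N}\ge c\delta^{3/2}$, and again $\delta^2=o(\Psi)$. Finally, if $\delta<r\le K\delta$, then $\Psi\ge\kappa/\sqrt K$, which proves the last claim.
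\end{proof}

\end{document}
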